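\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}

\begin{document}

\title{Dimension-Free Quantum SDP-Solving\\ for Block-Encoded Programs with Flat Solutions}
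\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The quantum SDP-solvers of Brand\~ao and Svore~\cite{BS17} and van Apeldoorn and Gily\'en~\cite{AG19} bound the trace of the solution. They pay the square root of the number of constraints and, unless the input matrices have small trace norm, also the square root of the dimension. For programs over measurements on many qubits, which have high-rank solutions and matrix inequalities as constraints, this cost is exponential in the number of qubits.

We determine which Schatten-norm bound on the solutions removes the dependence on both size parameters, and at what price. We assume that the data, the constraint map and its adjoint are given by block-encodings with normalization one. Suppose that optimal primal and dual solutions have dimension-normalized Schatten $p$-norms at most $R$ and $r$. Let $\eps$ be the additive error in the dimension-normalized objective, and let $\gamma=Rr/\eps$. For every fixed $p>2$, including the operator norm, the quantum query complexity over programs of arbitrary size is $2^{\Theta(\gamma)}$. For $p=2$ it lies between $2^{\Omega(\gamma)}$ and $2^{\bigO{\gamma\log\gamma}}$. For $1\le p<2$ there is no dimension-free solver: $n$-dimensional programs can require $\Omega(n^{1/p-1/2})$ queries at constant $\gamma$.

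The solver makes no rank, sparsity or strong convexity assumption, and its gate count is linear in the number of qubits. It also produces block-encodings of near-optimal primal and dual solutions whose constraint violation is small on average over the spectrum. To reach the optimal order in the exponent we compile a whole run of a nonlinear first-order method into a single matrix inversion. We apply the solver to readout through unital noise and to the discrimination of highly mixed states.
\end{abstract}

\section{Introduction}

\subsection{Semidefinite programs}

Many semidefinite programs (SDPs) in quantum information theory optimize over measurement operators. The trace of a solution is then proportional to the dimension, and the constraints are operator inequalities such as $\sum_i M_i\preceq I$. The data of such a program often comes from small quantum circuits. We ask when the program can be solved at a cost that does not depend on the dimension at all.

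\paragraph{Notation.}
All dimensions are powers of two. For a $d\times d$ matrix $X$ we write $\tau(X):=\Tr(X)/d$. All inner products and Schatten norms are \emph{normalized by the dimension}:
\[
\ip{X}{X'}:=\tau(X^\dagger X'),\qquad \nrm{X}_p:=\tau(|X|^p)^{1/p}.
\]
These norms increase with $p$, up to the operator norm $\nrm{X}=\nrm{X}_\infty$. The exponent conjugate to $p$ is $p'$. A Hermitian matrix is written as $X=X_+-X_-$ in terms of its positive and negative parts.

\bigskip
Let $C\in\CC^{n\times n}$ and $B\in\CC^{m\times m}$ be Hermitian. Let $\Phi\colon\CC^{n\times n}\to\CC^{m\times m}$ be a linear map that preserves Hermiticity, and let $\Phi^*$ be its adjoint with respect to $\ip{\cdot}{\cdot}$. Our primal and dual programs are
\begin{equation}\label{eq:sdp}
\begin{aligned}
\max\quad&\tau(CX)\\
\text{s.t.}\quad&\Phi(X)\preceq B,\\
&X\succeq0,
\end{aligned}
\qquad\qquad
\begin{aligned}
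\min\quad&\tau(BY)\\
\text{s.t.}\quad&\Phi^*(Y)\succeq C,\\
&Y\succeq0.
\end{aligned}
\end{equation}

\begin{definition}[Bounded program]
Let $p\in[1,\infty]$ and $R,r\geq1$. The program~\eqref{eq:sdp} is \emph{$(p,R,r)$-bounded} if it has primal and dual feasible solutions $X,Y$ of the same value $\opt$ with $\nrm{X}_p\le R$ and $\nrm{Y}_p\le r$.
\end{definition}

The numbers $p,R,r$ and the error $\eps$ are known to the algorithm. We set $\gamma:=Rr/\eps$ and assume $\gamma\ge2$.

The setting of~\cite{BS17,AGGW17,AG19} corresponds to $p=1$ and scalar constraints, that is, to
\begin{equation}\label{eq:scalar}
\Phi(X)=\sum_{j=1}^m\tau(A_jX)\ketbra{j}{j}.
\end{equation}
Their primal variable is our $X/n$ and their dual vector is the diagonal of $Y/m$, so $R$ and $r$ have their usual meaning. A larger $p$ asks the solutions to be \emph{flat}. For example, if $X\succeq0$, $\tau(X)=1$ and $\nrm{X}_2\le R$, then $X$ has rank at least $n/R^2$. Every measurement operator satisfies $\nrm{X}_\infty\le1$.

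We call a pair $\tilde X,\tilde Y\succeq0$ an \emph{$\eps$-solution} if $\tau(C\tilde X)$ and $\tau(B\tilde Y)$ are both within $\eps$ of $\opt$, and
\begin{equation}\label{eq:feas}
\nrm{(\Phi(\tilde X)-B)_+}_{p'}\le\eps/r,\qquad\nrm{(C-\Phi^*(\tilde Y))_+}_{p'}\le\eps/R.
\end{equation}
As in the case $p=1$, violation is measured in the norm dual to the one that bounds the multipliers. For $p\ge2$ this is an average over the spectrum.

\subsection{Input model \& Subroutines}\label{sec:model}

Our model extends the quantum operator model of~\cite{AG19} from lists of matrices to linear maps.

\begin{definition}[Encodings]
A unitary $U$ is a \emph{block-encoding} of a possibly rectangular matrix $A$ if $A=(\bra{0\cdots0}\otimes I)\,U\,(\ket{0\cdots0}\otimes I)$. An \emph{encoding} of a linear map $\Phi$ consists of block-encodings of two matrices $V,W$ such that
\[
\Phi(X)=V^\dagger(X\otimes I)W\quad\text{for all }X.
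\]
\end{definition}

The input consists of block-encodings of $C$ and $B$, and encodings of both $\Phi$ and $\Phi^*$. Other normalizations can be absorbed into $R$, $r$ and $\eps$ by rescaling.

Both $\Phi$ and $\Phi^*$ are then contractions in the operator norm. Hence the self-adjoint map $\Phi^*\Phi$ has no eigenvalue above $1$, which gives
\begin{equation}\label{eq:contract}
\nrm{\Phi(X)}_2\le\nrm{X}_2,\qquad\nrm{\Phi^*(Y)}_2\le\nrm{Y}_2.
\end{equation}

\paragraph{Examples.}
Split a register in two ways, $\CC^n\otimes\mathcal E=\CC^m\otimes\mathcal F$, and let $A,A'$ be block-encoded operators on it. Writing $\tau_{\mathcal F}$ for the normalized partial trace, consider
\begin{equation}\label{eq:example}
\Phi(X)=\tau_{\mathcal F}\big(A(X\otimes I_{\mathcal E})A'^\dagger\big),\qquad
\Phi^*(Y)=\tau_{\mathcal E}\big(A^\dagger(Y\otimes I_{\mathcal F})A'\big).
\end{equation}
A normalized partial trace is an expectation in a maximally entangled state. So both maps have encodings that use $A$ and $A'$ once. This covers normalized partial traces, dephasing, and every channel given by a unitary circuit with a maximally mixed environment. It also covers~\eqref{eq:scalar}, by taking $A=\sum_j\ketbra{j}{j}\otimes A_j$ and $A'=I$. Compositions and convex combinations of encoded maps can be encoded as well.

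For the lower bounds we only need encodings to exist, and we use the following criterion:
\begin{equation}\label{eq:criterion}
\text{if the $\Psi_i$ are completely positive and $\textstyle\sum_i\Psi_i(I)\preceq I$, then $\textstyle\sum_i\pm\Psi_i$ has an encoding.}
\end{equation}
To see this, write the map as $X\mapsto\sum_j\pm K_jXK_j^\dagger$ using Kraus operators of the $\Psi_i$. Then $V=\sum_jK_j^\dagger\otimes\ket j$ and $W=\sum_j\pm K_j^\dagger\otimes\ket j$ are contractions, and every contraction has a block-encoding.

\paragraph{Computational cost.}
A query is a controlled use of an input unitary or its inverse. Let $q$ bound the number of qubits on which these unitaries act. A circuit has \emph{cost} at most $c$ if it makes at most $c$ queries and uses at most $cq$ qubits and $cq$ further two-qubit gates. We allow arbitrary two-qubit gates and use no quantum RAM. Implicit constants may depend on $p$.

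\paragraph{Subroutines.}
Besides products and linear combinations of block-encodings, we need inversion and amplification.

\begin{lemma}[Gily\'en, Su, Low and Wiebe~\cite{GSLW19}]\label{lem:qsvt}
Let $U$ be a block-encoding of a square matrix $A$, and let $\lambda\ge2$ and $\zeta\in(0,1/2]$. With $\bigO{\lambda\log(\lambda/\zeta)}$ uses of $U$ and $U^\dagger$, each accompanied by a number of gates linear in the number of qubits, one can block-encode a matrix that is within $\zeta$ in operator norm of
\begin{enumerate}[label=(\alph*),nosep]
\item $A^{-1}/(2\lambda)$, provided that $\nrm{A^{-1}}\le\lambda$;
\item $\lambda A$, provided that $\nrm{\lambda A}\le3/4$.
\end{enumerate}
\end{lemma}

\subsection{Previous work}

Brand\~ao and Svore~\cite{BS17} introduced quantum SDP-solving, and their algorithm was improved in~\cite{AGGW17,BKLLSW19,AG19}. For $p=1$ and scalar constraints, van Apeldoorn and Gily\'en~\cite{AG19} use
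\[
\widetilde{\mathcal O}\big((\sqrt m+\sqrt n\,\gamma)\gamma^4\big)
\]
queries to block-encodings of normalization one. The square roots are necessary in that setting~\cite{BS17}. For sparse input the gain in $n$ and $m$ is only quadratic, by a recent classical algorithm of Brand\~ao, Dalzell, Gily\'en and Vasconcelos~\cite{BDGV26}.

The dependence on $n$ becomes polylogarithmic when the constraint matrices are given as quantum states~\cite{BKLLSW19,AG19}. This forces them to have small trace norm, and the factor $\sqrt m$ remains. For low-rank input there are comparable classical algorithms under sampling assumptions~\cite{CLLW20}. On state discrimination in dimension $d$, a program over measurements, the solver of~\cite{AG19} costs $\poly(d)$ even with quantum state input.

Several works concern programs over measurements. Liu and Wilde~\cite{LW26} use Fermi--Dirac operators to optimize over a measurement under scalar constraints; our potential for $p=\infty$ is of the same kind. Hu and Liu~\cite{HL26} study proof systems with shared EPR pairs and short answers, whose value is a particular program of this type. Liu~\cite{Liu26} shows that such systems capture $\mathsf{PSPACE}$ at inverse-polynomial gap. This is conditional evidence against a solver of cost $\poly(\gamma,\log n)$.

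Building each iterate from block-encodings of earlier iterates is also a known idea. Metger and Yuen~\cite{MY23} use it to solve SDPs in small space, and a cost exponential in the number of iterations already appears in quantum gradient descent~\cite{RSWPL19}. A classical analogue for sparse linear programs is the simulation of local algorithms by a constant number of queries~\cite{KMW06,PR07}. We are not aware of an earlier dimension-free solver for general encoded matrix inequalities, or of matching bounds on its dependence on the precision.

\subsection{Our results}

Our main result is the following solver.

\begin{theorem}\label{thm:main}
Fix $p\in[2,\infty]$. Let $\mathcal C=2^{\bigO{\gamma}}$ if $p>2$ and $\mathcal C=2^{\bigO{\gamma\log\gamma}}$ if $p=2$. For a $(p,R,r)$-bounded program in the model of Section~\ref{sec:model}, the following hold for all $n$ and $m$.
\begin{itemize}
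\item A quantum algorithm of cost $\mathcal C$ estimates $\opt$ to within $\eps$ with probability at least $2/3$.
\item There are an $\eps$-solution $(\tilde X,\tilde Y)$ and a known number $\beta=2^{\bigO{\gamma}}$ such that $\tilde X/(4\beta R)$ and $\tilde Y/(4\beta r)$ can be block-encoded to any error $\zeta\le1/2$ at cost $\mathcal C\log^2(1/\zeta)$. For $p=\infty$ we have $\beta\le2$.
\end{itemize}
\end{theorem}

Two lower bounds show that neither the exponential nor the condition $p\ge2$ can be removed in this model.
\begin{itemize}
\item Even for $p=\infty$, constant $R$ and $r$, and known $\Phi$ and $B$, estimating $\opt$ takes $2^{\Omega(\gamma)}$ queries (Theorem~\ref{thm:lower}). The hard programs have dimension only $2^{\bigO{\gamma}}$. So for $p>2$ and $m=n$, the worst-case query complexity is $\polylog(n)$ exactly when $\gamma=\bigO{\log\log n}$.
\item For every fixed $p<2$, constant $\gamma$ already requires $\Omega(n^{1/p-1/2})$ queries (Theorem~\ref{thm:threshold}).
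\end{itemize}

\begin{table}[ht]
\centering
\def\arraystretch{1.4}
\begin{tabular}{|c|c|c|}\hline
Norm bounding the solutions & Upper bound & Lower bound\\\hline
$2<p\le\infty$ & $2^{\bigO{\gamma}}$ & $2^{\Omega(\gamma)}$\\\hline
$p=2$ & $2^{\bigO{\gamma\log\gamma}}$ & $2^{\Omega(\gamma)}$\\\hline
$1\le p<2$ & none that is dimension-free & $\Omega(n^{1/p-1/2})$ at constant $\gamma$\\\hline
\end{tabular}
\caption{Query complexity of estimating the value of a $(p,R,r)$-bounded program, in the worst case over all dimensions. Here $p$ is fixed and $\gamma=Rr/\eps$.}
\end{table}

The solver runs $\bigO{\gamma}$ steps of a first-order method, each of which applies a nonlinear function to a matrix. Implementing each step by a polynomial would multiply the cost by a degree that grows with $\gamma$. This is dimension-free, but it misses the right exponent. We instead represent every iterate as $P^\dagger L^{-1}Q$ and invert only once, at the end. The key point is that a nonlinear step increases the norms of $L$ and $L^{-1}$ only \emph{additively}. For $p>2$, the quantities that grow multiplicatively do so by a constant factor per step.

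The exponential lower bound hides a Fourier transform on $\Theta(\gamma)$ bits inside the constraints and reduces from the collision problem. Matrix coefficients keep every intermediate stage of the transform bounded in operator norm.

In Section~\ref{sec:applications} we give two applications:
\begin{itemize}
\item Given a circuit for a two-outcome measurement, and a noise channel implemented with a maximally mixed environment, we implement a near-optimal approximation of the measurement on the noisy system. The cost is $2^{\bigO{1/\eps}}$ for additive average error $\eps$, with no promise on the solution.
\item We estimate the optimal success probability of discriminating highly mixed states, given block-encodings of the density operators scaled up by the dimension, at a cost independent of the dimension.
\end{itemize}

\paragraph{Limitations.}
The solver is efficient only at low precision, and we have not optimized the constants in the exponent. Feasibility holds in the averaged sense of~\eqref{eq:feas}. The results give no speed-up for programs whose optimal solutions have low rank, as can happen for the MAXCUT relaxation. For $p=2$ we leave open a factor $\log\gamma$ in the exponent.

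\section{SDP-solving framework}\label{sec:framework}

The iteration in this section is dual extrapolation~\cite{Nes07}, a relative of the mirror-prox method~\cite{Nem04}. We include its short analysis. What is specific to our purpose is the choice of potential, which has to suit the $p$-norm and also be cheap in the sense of Section~\ref{sec:implementation}.

\subsection{Potentials}

\begin{lemma}\label{lem:potential}
For every $p\in[2,\infty]$ there are a constant $c_p\ge0$ and a function $F_p\colon\RR\to\RR$ with derivative $f_p$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item $f_p$ is non-negative, non-decreasing and $1$-Lipschitz, $f_p(0)\le1$, and $F_p(0)\le1/2$;
\item $\tau(F_p(H))\ge\ip{Z}{H}-c_p$ for all Hermitian $H$ and all $Z\succeq0$ with $\nrm{Z}_p\le1$.
\end{enumerate}
Moreover, $f_\infty\le1$ and $c_\infty=0$.
\end{lemma}

\begin{proof}
For given spectra, $\ip{Z}{H}$ is largest when $Z$ and $H$ commute and their eigenvalues are ordered alike. So for (ii) it suffices to show that $zx\le F_p(x)+c_pz^p$ for all real $x$ and all $z\ge0$. For $p=\infty$ it suffices to show that $zx\le F_\infty(x)$ for $z\in[0,1]$.

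For $p=2$ take $F_2(x)=x_+^2/2$, so that $f_2(x)=x_+$ and $c_2=1/2$. For $p=\infty$ take
\[
F_\infty(x)=\tfrac12\ln(1+e^{2x}),\qquad f_\infty(x)=\tfrac12(1+\tanh x).
\]
The claims hold because $F_\infty(x)\ge x_+$. We also note that $F_\infty(x)\le e^{2x}/2$ and $f_\infty(x)\le e^{2x}$.

For $2<p<\infty$ fix $\theta$ with $1/(p-1)<\theta<1$. Put $a_j:=(1-2^{\theta-1})2^{\theta j}$, so that $\sum_{j\ge0}a_j2^{-j}=1$, and define
\begin{equation}\label{eq:fp}
F_p(x)=\sum_{j\ge0}a_j2^jF_\infty(2^{-j}x-j),\qquad f_p(x)=\sum_{j\ge0}a_jf_\infty(2^{-j}x-j).
\end{equation}
The exponential bounds above show that both series converge locally uniformly. Together with $e^{-2}\le1/4$ and $\sum_ja_j2^{-j}=1$ they also give (i).

Given $z\ge0$, let $j$ be the least index with $a_j\ge z$. Keeping only the $j$th term gives $F_p(x)\ge a_j(x-j2^j)_+$, and hence
\[
zx\le F_p(x)+z\,j2^j.
\]
The last term vanishes if $j=0$. Otherwise $z>a_{j-1}$, so the term is at most $c_pz^p$ for $c_p:=\sup_{j\ge1}j2^j/a_{j-1}^{p-1}$. This supremum is finite because $\theta(p-1)>1$.
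\end{proof}

\subsection{The iteration}

We work with pairs $Z=(X,Y)$ of Hermitian matrices of sizes $n$ and $m$. Functions act on each component. The inner product of two pairs is the sum of the two inner products, and $\nrm{Z}_2$ is the corresponding norm. We write $\nrm Z$ for the larger of the two operator norms. Define
\[
\Lag(X,Y):=\ip{C}{X}+\ip{Y}{B-\Phi(X)},\qquad G(X,Y):=\big(C-\Phi^*(Y),\ \Phi(X)-B\big).
\]
The linear part of $G$ is skew-adjoint, and by~\eqref{eq:contract} it is a contraction in $\nrm{\cdot}_2$. With $f=f_p$, the iteration is as follows.
\begin{enumerate}
\item Set $H_0=0$.
\item For $t=0,\dots,T-1$ compute
\[
Z_t=f(H_t),\qquad\hat H_t=H_t+G(Z_t),\qquad\hat Z_t=f(\hat H_t),\qquad H_{t+1}=H_t+G(\hat Z_t).
\]
\item Return $\bar Z=(\bar X,\bar Y):=\frac1T\sum_{t<T}\hat Z_t$.
\end{enumerate}

\begin{lemma}\label{lem:gap}
Let $\delta:=(1+2c_p)/T$. For all $X,Y\succeq0$ with $\nrm X_p,\nrm Y_p\le1$ we have
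\[
\Lag(X,\bar Y)-\Lag(\bar X,Y)\le\delta.
\]
\end{lemma}

\begin{proof}
Let $\Psi(H)$ be the sum of $\tau(F_p(\cdot))$ over the two components of $H$. Its gradient is $f(H)$. If $u,v$ are eigenvectors of Hermitian matrices $A,A'$ with eigenvalues $\lambda,\lambda'$, then
\[
\bra u(f(A)-f(A'))\ket v=(f(\lambda)-f(\lambda'))\langle u|v\rangle.
\]
Comparing with the same identity for $A-A'$ shows that the gradient is monotone and that
\begin{equation}\label{eq:lip}
\nrm{f(A)-f(A')}_2\le\nrm{A-A'}_2.
\end{equation}
Thus $\Psi$ is convex with a $1$-Lipschitz gradient. Two standard inequalities for such functions~\cite[Theorem~2.1.5]{Nes04} give
\begin{align*}
\Psi(H_{t+1})&\le\Psi(\hat H_t)+\ip{\hat Z_t}{H_{t+1}-\hat H_t}+\tfrac12\nrm{H_{t+1}-\hat H_t}_2^2,\\
\Psi(H_t)&\ge\Psi(\hat H_t)+\ip{\hat Z_t}{H_t-\hat H_t}+\tfrac12\nrm{Z_t-\hat Z_t}_2^2.
\end{align*}
We have $\nrm{H_{t+1}-\hat H_t}_2=\nrm{G(\hat Z_t)-G(Z_t)}_2\le\nrm{\hat Z_t-Z_t}_2$. Subtracting the two inequalities therefore yields
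\[
\Psi(H_{t+1})-\Psi(H_t)\le\ip{\hat Z_t}{G(\hat Z_t)}.
\]
Put $Z=(X,Y)$. By Lemma~\ref{lem:potential}, $\Psi(0)\le1$ and $\Psi(H_T)\ge\ip{Z}{H_T}-2c_p$. Summing over $t$ and using $H_T=\sum_tG(\hat Z_t)$, we get
\[
\sum_{t<T}\ip{G(\hat Z_t)}{Z-\hat Z_t}\le1+2c_p.
\]
For $\hat Z_t=(\hat X_t,\hat Y_t)$ the summand equals $\Lag(X,\hat Y_t)-\Lag(\hat X_t,Y)$. This is affine in $\hat Z_t$, so dividing by $T$ proves the lemma.
\end{proof}

\begin{corollary}\label{cor:solution}
Suppose that the program has feasible solutions $X^\star,Y^\star$ of equal value $\opt$ with $\nrm{X^\star}_p,\nrm{Y^\star}_p\le1/2$. Then $\tau(C\bar X)$ and $\tau(B\bar Y)$ are within $\delta$ of $\opt$, and
\[
\nrm{(\Phi(\bar X)-B)_+}_{p'}\le2\delta,\qquad\nrm{(C-\Phi^*(\bar Y))_+}_{p'}\le2\delta.
\]
\end{corollary}

\begin{proof}
Since $\bar X,\bar Y\succeq0$, feasibility of $X^\star$ and $Y^\star$ gives $\Lag(\bar X,Y^\star)\le\opt\le\Lag(X^\star,\bar Y)$. Let $E=(\Phi(\bar X)-B)_+$ and $\nu=\nrm E_{p'}$. Choose $Y\succeq0$ on the support of $E$ with $\nrm Y_p\le1$ and $\ip YE=\nu$. Lemma~\ref{lem:gap} for the pair $(X^\star,Y)$ gives
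\[
\tau(C\bar X)-\nu\ge\opt-\delta.
\]
On the other hand, $\tau(C\bar X)\le\opt+\ip{Y^\star}{E}\le\opt+\nu/2$ by H\"older's inequality. Hence $\nu\le2\delta$ and $|\tau(C\bar X)-\opt|\le\delta$. The argument for $\bar Y$ is symmetric.
\end{proof}

\section{Dimension-free implementation}\label{sec:implementation}

\subsection{Composing matrix functions by a single inversion}

Writing a rational expression in matrices as a corner of one inverse is a classical device, known as realization or linearization; see for example~\cite{HMS18}. Postponing the one approximate step until after an exact composition is also the principle behind span programs and transducers~\cite{Rei11,BJY24}. We need a quantitative version that accommodates encoded maps.

\begin{definition}[Realization]
Let $w,\kappa\ge1$. A \emph{$(w,\kappa)$-realization} of a square matrix $Z$ consists of matrices $L,P,Q$ such that
\[
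Z=P^\dagger L^{-1}Q,\qquad\nrm{L^{-1}}\le\kappa,\qquad\nrm{P^\dagger L^{-1}}^2\le w,\qquad\nrm{L^{-1}Q}^2\le w,
\]
together with circuits that block-encode $L/\kappa$, $P/\sqrt w$ and $Q/\sqrt w$. Its cost is the largest cost of these three circuits.
\end{definition}

A block-encoded matrix $A$ has the $(1,1)$-realization $(I,I,A)$. One can always increase $w$ or $\kappa$, or multiply $Z$ by a scalar of modulus at most one, at constant extra cost.

\begin{lemma}[Linear operations]\label{lem:linear}
Let $Z_1$ and $Z_2$ be of the same size, with a $(w_1,\kappa)$- and a $(w_2,\kappa)$-realization of cost at most $c$.
\begin{enumerate}[label=(\alph*),nosep]
\item $Z_1+Z_2$ has a $(w_1+w_2,\kappa)$-realization of cost $\bigO c$.
\item $\Phi(Z_1)$ and $\Phi^*(Z_1)$, when defined, have $(w_1,\kappa)$-realizations of cost $\bigO c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Replacing a triple $(L,P,Q)$ by $(L\otimes I,P\otimes\ket0,Q\otimes\ket0)$ if necessary, we may assume that $L_1$ and $L_2$ have the same size. Take
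\[
L=\begin{pmatrix}L_1&0\\0&L_2\end{pmatrix},\qquad P=\begin{pmatrix}P_1\\P_2\end{pmatrix},\qquad Q=\begin{pmatrix}Q_1\\Q_2\end{pmatrix}.
\]
The norm bounds are immediate. To block-encode $P/\sqrt{w_1+w_2}$, prepare a qubit with amplitudes $\sqrt{w_i/(w_1+w_2)}$ and use it to select the circuit for $P_i/\sqrt{w_i}$. The same works for $Q$. For $L$ we only need the selection.

(b) If $\Phi(X)=V^\dagger(X\otimes I)W$, take $\big(L_1\otimes I,\ (P_1\otimes I)V,\ (Q_1\otimes I)W\big)$. The map $\Phi^*$ is treated in the same way.
\end{proof}

Next we describe the nonlinear functions that can be applied exactly.

\begin{definition}[Simple function]
Let $\Lambda,S\ge1$. A function $g\colon\RR\to\RR$ is \emph{simple} of \emph{weight} $\Lambda$ and \emph{size} $S$ if
\[
g(x)=b_0+\sum_{j=1}^Jb_j\,\frac{x-\mu_j}{1+is_j(x-\mu_j)},
\]
where $b_0,\mu_j,s_j\in\RR$, the $b_j\in\CC$ satisfy $\sum_{j\ge1}|b_j|\le\Lambda$, and $J,|b_0|,|\mu_j|,|s_j|\le S$.
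\end{definition}

The size will be exponential in $\gamma$, so it matters that only the weight multiplies $w$ in the next lemma.

\begin{lemma}[Nonlinear operations]\label{lem:nonlinear}
Let $Z$ be Hermitian with a $(w,\kappa)$-realization of cost $c$, and let $g$ be simple of weight $\Lambda$ and size $S$. Then $g(Z)$ has a $(w',\kappa')$-realization of cost $\bigO{c}+\poly(S)$, where
\[
w'=\Lambda(w+S)+S,\qquad\kappa'=\kappa+S(w+S).
\]
\end{lemma}

\begin{proof}
A constant $\mu I$ with $|\mu|\le S$ has the $(S,1)$-realization $(I,\sqrt S\,I,\mu I/\sqrt S)$. By the construction in Lemma~\ref{lem:linear}(a), each $Z_j:=Z-\mu_jI$ therefore has a $(w+S,\kappa)$-realization $(L,P,Q_j)$, in which $L$ and $P$ do not depend on $j$. Define
\[
L_j:=L+is_jQ_jP^\dagger,\qquad N_j:=(I+is_jZ_j)^{-1}.
\]
Since $Z_j$ is Hermitian, $N_j$ exists and $\nrm{N_j}\le1$. By the Woodbury identity $L_j$ is invertible, with
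\[
L_j^{-1}=L^{-1}-is_j\,(L^{-1}Q_j)\,N_j\,(P^\dagger L^{-1}).
\]
In particular $\nrm{L_j^{-1}}\le\kappa+S(w+S)=\kappa'$. Using $I-is_jN_jZ_j=N_j$ we also obtain
\begin{equation}\label{eq:push}
L_j^{-1}Q_j=L^{-1}Q_jN_j,\qquad P^\dagger L_j^{-1}=N_jP^\dagger L^{-1},\qquad P^\dagger L_j^{-1}Q_j=Z_jN_j.
\end{equation}

Pad the list with zero terms so that $J$ is a power of two, and write $b_j=|b_j|e^{i\varphi_j}$. Set
\[
L'=\sum_j\ketbra jj\otimes L_j,\qquad P'=\sum_j\sqrt{|b_j|}\,\ket j\otimes P,\qquad Q'=\sum_j\sqrt{|b_j|}\,e^{i\varphi_j}\ket j\otimes Q_j.
\]
By~\eqref{eq:push},
\[
P'^\dagger L'^{-1}Q'=\sum_jb_jZ_jN_j=g(Z)-b_0I,
\]
and both $\nrm{L'^{-1}Q'}^2$ and $\nrm{P'^\dagger L'^{-1}}^2$ are at most $\Lambda(w+S)$.

It remains to give the circuits. The matrix $L_j/\kappa'$ is a linear combination of $L/\kappa$ and $Q_jP^\dagger/(w+S)$ with coefficients of total modulus at most one. Its circuit depends on $j$ only through single-qubit gates that encode $\mu_j$ and $s_j$. Controlling these gates on $j$ gives a block-encoding of $L'/\kappa'$ with $\bigO1$ calls to the given circuits and $\poly(S)$ further gates. For $P'$ and $Q'$, divided by $\sqrt{\Lambda(w+S)}$, we first prepare the subnormalized state with amplitudes $\sqrt{|b_j|/\Lambda}$ and then proceed in the same way.

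Finally we add $b_0I$ using Lemma~\ref{lem:linear}(a).
\end{proof}

\begin{lemma}[From a realization to a block-encoding]\label{lem:extract}
Let $Z$ have a $(w,\kappa)$-realization of cost $c$, and let $\beta\ge\max(1,\nrm Z)$. Then $Z/(2\beta)$ can be block-encoded to error $\zeta\le1/2$ at cost $c\cdot\poly(w,\kappa,\beta)\log^2(1/\zeta)$.
\end{lemma}

\begin{proof}
We may assume $\kappa\ge2$ and $w\ge\beta$. Lemma~\ref{lem:qsvt}(a), applied to $L/\kappa$ with $\lambda=\kappa^2$, gives $L^{-1}/(2\kappa)$ to error $\zeta/(4\kappa w)$. Multiplying by $P^\dagger/\sqrt w$ and $Q/\sqrt w$ gives $Z/(2\kappa w)$ to the same error. Now apply Lemma~\ref{lem:qsvt}(b) with $\lambda=\kappa w/\beta$ and error $\zeta/2$.
\end{proof}

\subsection{Implementing the iteration}

The functions $f_p$ are close to simple functions of small weight. This is the only place where the cost for $p=2$ differs from the cost for $p>2$.

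\begin{lemma}\label{lem:approx}
Let $K\ge1$ and $\xi\in(0,1/2]$. There is an explicit simple function $g$ of size $\poly(K/\xi)$ with $f_p\le g\le f_p+\xi$ on $[-K,K]$. Its weight is $1$ if $p>2$, and $\bigO{\log(K/\xi)}$ if $p=2$.
\end{lemma}

The proof is in Appendix~\ref{apx:approx}. The next lemma needs no assumption on the solutions of the program.

\begin{lemma}\label{lem:run}
Let $T\ge2$. Put $\beta=2\cdot3^T$ if $p<\infty$ and $\beta=1+1/T$ if $p=\infty$. There is a pair $\tilde Z=(\tilde X,\tilde Y)$ of psd matrices with
\[
\nrm{\tilde Z-\bar Z}_2\le1/T,\qquad\nrm{\tilde Z}\le\beta,
\]
such that $\tilde X/(2\beta)$ and $\tilde Y/(2\beta)$ can be block-encoded to error $\zeta$. The cost is $2^{\bigO T}\log^2(1/\zeta)$ if $p>2$, and $2^{\bigO{T\log T}}\log^2(1/\zeta)$ if $p=2$.
\end{lemma}

\begin{proof}
Take $g$ from Lemma~\ref{lem:approx} with $K=2\cdot3^T$ and $\xi=1/(KT)$. Its size is $S=2^{\bigO T}$. Its weight is $\Lambda=1$ for $p>2$ and $\Lambda=\bigO T$ for $p=2$. Run the iteration with $g$ in place of $f$, mark its iterates with a prime, and let $\tilde Z$ be the output. All iterates are Hermitian because $g$ is real.

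\emph{Operator norms.}
On $[-K,K]$ we have $0\le g(x)\le|x|+2$. Also $\nrm{G(Z)}\le1+\nrm Z$. As long as the arguments of $g$ have norm at most $K$, it follows that
\[
\nrm{\hat H_t'}\le2\nrm{H_t'}+3,\qquad\nrm{H_{t+1}'}\le3\nrm{H_t'}+6.
\]
By induction, $\nrm{H'_t}\le3^{t+1}-3$ and $\nrm{\hat H_t'}\le K-3$ for all $t<T$. So $g$ is only evaluated on $[-K,K]$, the pair $\tilde Z$ is psd, and $\nrm{\tilde Z}\le K$. For $p=\infty$ we have $g\le1+\xi$ on this interval, so $\nrm{\tilde Z}\le1+1/T$.

\emph{Error.}
Let $e_t=\nrm{H_t'-H_t}_2$. By~\eqref{eq:lip}, each use of $g$ instead of $f$ adds at most $2\xi$ to the error of a pair. Together with~\eqref{eq:contract} this gives
\[
\nrm{\hat Z_t'-\hat Z_t}_2\le2e_t+4\xi,\qquad e_{t+1}\le3e_t+4\xi.
\]
Hence $e_t+2\xi\le2\cdot3^t\xi$, and $\nrm{\hat Z'_t-\hat Z_t}_2\le4\cdot3^t\xi\le K\xi=1/T$ for all $t<T$. The same bound holds for the average.

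\emph{Cost.}
Suppose that the components of $H_t'$ and of $\sum_{s<t}\hat Z'_s$ have $(w_t,\kappa_t)$-realizations of cost $c_t$. One iteration uses Lemma~\ref{lem:nonlinear} at two successive stages and Lemma~\ref{lem:linear} a constant number of times. We may therefore take
\[
w_{t+1}=\bigO{\Lambda^2(w_t+S)},\qquad\kappa_{t+1}=\kappa_t+\bigO{S\Lambda(w_t+S)},\qquad c_{t+1}=\bigO{c_t}+\poly(S),
\]
with absolute implicit constants. Thus $w_T$, $\kappa_T$ and $c_T$ are all at most $(2\Lambda)^{\bigO T}\poly(S)$. Lemma~\ref{lem:extract} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replace $C$ by $C/(2r)$ and $B$ by $B/(2R)$. This divides primal solutions by $2R$, dual solutions by $2r$, and $\opt$ by $4Rr$, so Corollary~\ref{cor:solution} applies. Choose $T=\lceil16(1+2c_p)\gamma\rceil$, so that $1/T\le\delta\le1/(16\gamma)$.

Consider the pair given by Lemma~\ref{lem:run}. By~\eqref{eq:contract}, by~\eqref{eq:lip} for the positive part, and because $p'\le2$, its objective values and violations differ from those of $\bar Z$ by at most $1/T$. So its objective values are within $2\delta$ of the optimum, and its violations are at most $3\delta$.

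Undoing the scaling gives psd matrices $\tilde X,\tilde Y$ with objective error at most $8Rr\delta\le\eps/2$. The primal violation is at most $6R\delta\le\eps/r$, and the dual violation is at most $6r\delta\le\eps/R$. This proves the second claim.

For the first claim, apply a block-encoding of $C\tilde X/(4\beta R)$ to half of a maximally entangled state and run the Hadamard test. We need to estimate $\tau(C\tilde X)/(4\beta R)$ to within $\eps/(8\beta R)\ge2^{-\bigO\gamma}$. An encoding error $\zeta=2^{-\bigO\gamma}$ and $2^{\bigO\gamma}$ repetitions suffice.
\end{proof}

\section{Applications}\label{sec:applications}

If the input unitaries are circuits of size $s$, then for $p>2$ and $\gamma=\bigO{\log s}$ the solver uses $\poly(s)$ gates. No classical algorithm can match this unless it can simulate all quantum circuits. Indeed, let $\Phi$ be the identity map, $B=I$, and $C=\alpha I$, where $\alpha$ is the acceptance probability of a given circuit. This program is $(\infty,1,1)$-bounded and has $\opt=\alpha$. We now turn to two programs in which the constraints matter.

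\subsection{Optimal readout through noise}

We would like to perform a two-outcome measurement with accepting operator $0\preceq E\preceq I$, but the system first passes through a noise channel $\mathcal N$. Measuring $M$ after the noise amounts to measuring $\mathcal N^*(M)$ before it. Define
\[
\err(M):=\nrm{\mathcal N^*(M)-E}_1,\qquad\err^\star:=\min_{0\preceq M\preceq I}\err(M).
\]
The quantity $\err(M)$ is the absolute error in the acceptance probability, averaged over an orthonormal basis of input states, for the worst choice of basis.

\begin{theorem}\label{thm:readout}
Suppose that $E$ is given by a measurement circuit, and $\mathcal N$ by a unitary circuit on the system and a maximally mixed environment. At cost $2^{\bigO{1/\eps}}$ we can estimate $\err^\star$ to within $\eps$ with probability $2/3$. At the same cost we can implement a measurement $M$ with $\err(M)\le\err^\star+\eps$.
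\end{theorem}

\begin{proof}
A measurement circuit gives a block-encoding of $E$~\cite[Section~4.1]{AG19}. Let $\sigma_z$ be the Pauli matrix, and put
\[
C=0,\qquad B=\sigma_z\otimes E,\qquad\Phi(X)=\sigma_z\otimes\mathcal N^*(X).
\]
This map has the form~\eqref{eq:example}, and $\min_{0\preceq Y\preceq I}\Lag(X,Y)=-\err(X)/2$.

Run the iteration with $p=\infty$. Then $\bar X$ and $\bar Y$ lie between $0$ and $I$. Lemma~\ref{lem:gap} gives $\err(\bar X)\le\err^\star+2/T$, and it shows that $-2\Lag(\bar X,\bar Y)$ is within $2/T$ of $\err^\star$. For the pair of Lemma~\ref{lem:run}, the value $\Lag(\tilde X,\tilde Y)$ differs from $\Lag(\bar X,\bar Y)$ by $\bigO{1/T}$. We estimate it by Hadamard tests.

The matrix $M_0=\tilde X/(1+1/T)$ satisfies $0\preceq M_0\preceq I$ and $\nrm{M_0-\bar X}_2\le2/T$, so $\err(M_0)\le\err^\star+4/T$. Lemma~\ref{lem:run} block-encodes $M_0/2$. To measure, we estimate the eigenvalue of $M_0$ by phase estimation, with error and failure probability $1/T$. We then accept with probability equal to the estimate, clipped to $[0,1]$. This takes $\poly(T)$ uses of the block-encoding and implements some $M$ with $\nrm{M-M_0}=\bigO{1/T}$. Taking $T=\bigO{1/\eps}$ finishes the proof.
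\end{proof}

\subsection{Quantum state discrimination}

Following~\cite{AG19}, we consider the optimal total success probability $\max\sum_i\Tr(M_i\rho_i)$ for states $\rho_1,\dots,\rho_k\in\CC^{d\times d}$, where the maximum is over all POVMs. We treat highly mixed states, and we use a stronger form of access than the purifications of~\cite{AG19}: block-encodings of the matrices $D_i:=d\rho_i/\alpha$, for some $\alpha\ge1$. If the $\rho_i$ are $s$-sparse with entries $\bigO{1/d}$, then sparse access provides this with $\alpha=\bigO s$. This particular program is close to those studied in~\cite{HL26,Liu26}, and we include it as an illustration of the general solver.

\begin{corollary}
Let $k$ be a power of two and $\eps\le1/2$. Given a block-encoding of $\bigoplus_iD_i$, the optimal total success probability can be estimated to within $\eps$ at cost
\[
\min\Big\{2^{\bigO{\alpha k^2/\eps}},\ (\alpha k/\eps)^{\bigO{\alpha\sqrt k/\eps}}\Big\},
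\]
independently of $d$.
\end{corollary}

\begin{proof}
Take $C=\bigoplus_iD_i$ and $B=I$. Let $\Phi$ be the normalized partial trace over the index register, so that $\Phi^*(Y)=I_k\otimes Y$. Only the diagonal blocks of $X$ matter, and we write $X=k\bigoplus_iM_i$. Then $\alpha\cdot\opt$ is the optimal total success probability.

Both programs are strictly feasible, so optimal solutions of equal value exist, and we may take $\sum_iM_i=I$. Then $\nrm X\le k$ and $\nrm X_2^2=k\sum_i\tau(M_i^2)\le k$. Complementary slackness gives $YM_i=D_iM_i$. Hence $Y=\sum_iD_iM_i$ has $\nrm Y\le k$, and
\[
\nrm Y_2^2=\sum_i\tau(YM_iY)=\sum_i\tau(D_iM_iD_i)\le\sum_i\tau(M_i)=1.
\]
So the program is both $(\infty,k,k)$-bounded and $(2,\sqrt k,1)$-bounded. Apply Theorem~\ref{thm:main} with error $\eps/\alpha$.
\end{proof}

\section{Lower bounds}

\subsection{The dependence on the precision}

We first construct reflections whose linear combinations have small operator norm. Anticommuting Pauli operators would do, but random reflections keep the dimension small.

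\begin{lemma}\label{lem:reflections}
There is a constant $c_0\geq1$ such that for every even $N$ there are real symmetric $N\times N$ matrices $\Gamma_1,\dots,\Gamma_N$ with $\Gamma_a^2=I$ and
\[
\Big\lVert\sum_az_a\Gamma_a\Big\rVert\le c_0\Big(\sum_az_a^2\Big)^{1/2}\qquad\text{for all }z\in\RR^N.
\]
\end{lemma}

\begin{proof}
Conjugate a fixed traceless diagonal $\pm1$ matrix by independent Haar-random orthogonal matrices. For a fixed unit vector $x$, the variables $x^T\Gamma_ax$ are independent and have mean zero. Each is a $2$-Lipschitz function of a uniform point on the sphere, so by L\'evy's lemma it is sub-Gaussian with parameter $\bigO{N^{-1/2}}$. For fixed unit vectors $x,z\in\RR^N$ we thus have
\[
\Pr\Big[\Big|\sum_az_a\,x^T\Gamma_ax\Big|>t\Big]\le2e^{-\Omega(t^2N)}.
\]
Let $x$ and $z$ range over $1/4$-nets of the sphere, each of size at most $9^N$. For a large enough constant $t$, a union bound shows that with positive probability none of these events occurs. Passing from the nets to the spheres loses a factor of at most $2\cdot\frac43$.
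\end{proof}

\begin{theorem}\label{thm:lower}
There are constants $R,r$ such that for every $\ell\ge1$ the following holds. There is a family of $(\infty,R,r)$-bounded programs with $n=m=\bigO{\ell\,8^\ell}$, all with the same $\Phi$ and $B$, for which estimating $\opt$ to an error $\eps=\Theta(1/\ell)$ with probability $2/3$ requires $\Omega(2^{\ell/3})$ queries. In particular, $2^{\Omega(\gamma)}$ queries are necessary for every $p$.
\end{theorem}

\begin{proof}
Let $N=2^\ell$. In the collision problem we can query a function $\pi\colon\{0,1\}^\ell\to\{0,1\}^\ell$ that is promised to be $h$-to-one for some $h\in\{1,2\}$. Determining $h$ takes $\Omega(N^{1/3})$ quantum queries~\cite{AS04,Kut05,Amb05}.

\emph{A bounded Fourier transform.}
Index the reflections of Lemma~\ref{lem:reflections} by $\{0,1\}^\ell$ and define
\[
A_0:=\sum_{u,v\in\{0,1\}^\ell}\ketbra{u,v}{u,v}\otimes(-1)^{u\cdot\pi(v)}\,\Gamma_{\pi(v)}.
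\]
The signs are those of the Maiorana--McFarland construction of bent functions. The matrix $A_0$ is Hermitian and unitary, and it can be applied with two queries to $\pi$.

On one of the $2\ell$ index qubits, consider the map
\[
\mathcal U(A):=\frac1{\sqrt2}\sum_{y,z\in\{0,1\}}(-1)^{yz}\,\ketbra yz\,A\,\ketbra zy.
\]
It is self-adjoint. On block-diagonal matrices it applies a Hadamard transform to the pair of blocks, so there it is an involution and preserves $\nrm\cdot_2$. Let $\mathcal U_1,\dots,\mathcal U_\ell$ be this map on the qubits of $v$, and $\mathcal U_{\ell+1},\dots,\mathcal U_{2\ell}$ on the qubits of $u$. Let $D+1$ be the least power of two above $2\ell$, and let $\mathcal U_t$ be the identity map for $2\ell<t\le D$. Put $A_t:=\mathcal U_t(A_{t-1})$. Then
\begin{equation}\label{eq:inv}
\mathcal U_t^*(A_t)=A_{t-1},\qquad\tau(A_t^2)=1.
\end{equation}

We claim that $\nrm{A_t}\le2c_0$ for all $t$. For $t\le\ell$, each block of $A_t$ is $2^{-t/2}$ times a signed sum of $\Gamma_{\pi(v)}$ over $2^t$ distinct values of $v$. Each reflection occurs at most twice, so the squared coefficients sum to at most $2$.

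For the later stages, let $b$ be the variable that has replaced $v$, and put
\[
\chi_a(b):=\sum_{v\in\pi^{-1}(a)}(-1)^{b\cdot v}.
\]
The block of $A_\ell$ at $(u,b)$ is $2^{-\ell/2}\sum_a(-1)^{u\cdot a}\chi_a(b)\Gamma_a$. Transforming the first $t$ bits of $u$ fixes the first $t$ bits of $a$. So the block of $A_{\ell+t}$ at $(a_{\le t},u_{>t},b)$ is
\[
2^{-(\ell-t)/2}\sum_{a_{>t}}(-1)^{u_{>t}\cdot a_{>t}}\,\chi_a(b)\,\Gamma_a.
\]
Here the squared coefficients sum to at most $4$, and the claim follows from Lemma~\ref{lem:reflections}.

The blocks of $A_D=A_{2\ell}$ are $\chi_a(b)\Gamma_a$, and $|\chi_a(b)|\in\{0,h\}$. Therefore $A_D^2=h|A_D|$, and~\eqref{eq:inv} gives
\begin{equation}\label{eq:final}
\nrm{A_D}=h,\qquad\tau(|A_D|)=1/h.
\end{equation}

\emph{The program.}
The variable $X$ has $M:=2(D+1)$ diagonal blocks $X_{t,\sigma}$, for $0\le t\le D$ and $\sigma=\pm1$, each of the size of $A_0$. Write $x_t:=X_{t,+}-X_{t,-}$, and set
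\[
\phi_0:=x_D,\qquad\phi_t:=\mathcal U_t(x_{t-1})-x_t\quad(1\le t\le D).
\]
Define
\[
C:=\bigoplus_{t,\sigma}\delta_{t0}\,\sigma A_0,\qquad B:=\frac15\bigoplus_{t,\sigma}\delta_{t0}\,I,\qquad\Phi(X):=\frac15\bigoplus_{t,\sigma}\sigma\,\phi_t.
\]
This program maximizes $\tau(A_0x_0)/M$ subject to $x_t=\mathcal U_t(x_{t-1})$ and $-I\preceq x_D\preceq I$.

The map $\mathcal U$ is a signed sum of completely positive maps whose unsigned sum sends $I$ to $\sqrt2\,I$. Every block of $5\Phi$, and of $5\Phi^*$, depends on at most two blocks through some $\mathcal U_t$ and at most four blocks in total. Since $2\sqrt2+2\le5$, criterion~\eqref{eq:criterion} provides encodings of $\Phi$ and $\Phi^*$. They do not depend on $\pi$. A query to $C$ costs two queries to $\pi$.

\emph{Its value.}
Let $X$ be block diagonal with $X_{t,\pm}=(A_t)_\pm/h$, so that $x_t=A_t/h$. By~\eqref{eq:final} it is feasible, and its value is $1/(Mh)$.

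Let $Y$ be block diagonal with $Y_{0,\pm}=5(A_D)_\pm$, and $Y_{t,\pm}=5(A_t)_\pm$ for $t\ge1$. For an arbitrary Hermitian $X$, equation~\eqref{eq:inv} makes the following sum telescope:
\[
\ip{Y}{\Phi(X)}=\frac1M\Big(\tau(A_Dx_D)+\sum_{t=1}^D\big(\tau(A_{t-1}x_{t-1})-\tau(A_tx_t)\big)\Big)=\frac{\tau(A_0x_0)}M=\ip CX.
\]
So $\Phi^*(Y)=C$, and $Y$ is dual feasible. Its value is $\tau(|A_D|)/M=1/(Mh)$.

Thus $\opt=1/(Mh)$, and the program is $(\infty,2c_0,10c_0)$-bounded. An estimate with error $\eps=1/(5M)=\Theta(1/\ell)$ determines $h$. Finally, $n=m=MN^3$.
\end{proof}

Tensoring $C$, $B$, $\Phi$ and the solutions with an identity extends this bound to every larger dimension.

\subsection{The threshold at the Frobenius norm}

For $p<2$, a matrix of bounded $p$-norm can have a large spike on a small subspace. We use a chain of constraints to make the optimal value sensitive to such a spike.

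\begin{theorem}\label{thm:threshold}
Fix $1\le p<2$. There are constants $R,r$ such that, for all sufficiently large $n=m$, estimating the value of a $(p,R,r)$-bounded program to within $1/5$ with probability $2/3$ requires $\Omega(n^{1/p-1/2})$ queries in the model of Section~\ref{sec:model}.
\end{theorem}

\begin{proof}
Let $n=2^{J+1}$ and $\eta:=n^{1/2-1/p}$, and assume that $\eta\le1/4$. Choose mutually orthogonal diagonal projectors $\Pi_1,\dots,\Pi_{2J}$ with
\[
\tau(\Pi_t)=\mu_t:=2^{-1-\min(t,\,2J+1-t)}.
\]
This is possible since $\sum_t\mu_t\le1$ and all $n\mu_t$ are integers. The matrices $E_t:=\Pi_t/\sqrt{\mu_t}$ are orthonormal, and $\nrm{E_t}_p=\mu_t^{1/p-1/2}$. In particular,
\begin{equation}\label{eq:spikes}
\sum_t\nrm{E_t}_p=\bigO1,\qquad\nrm{E_J}_p=\eta.
\end{equation}

Write $x_t:=\tau(E_tX)$. For a hidden $h\in\{1,2\}$ set
\[
\phi_J:=\eta\,(hx_J-x_{J+1}),\qquad\phi_{2J}:=x_{2J},\qquad\phi_t:=x_t-x_{t+1}\ \text{ for all other }t.
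\]
Define
\[
\Phi(X):=\tfrac14\sum_t\phi_tE_t,\qquad C:=\Pi_1=E_1/2,\qquad B:=\Pi_{2J}=E_{2J}/2.
\]
The program maximizes $x_1/2$ subject to $x_1\le\dots\le x_J\le x_{J+1}/h$ and $x_{J+1}\le\dots\le x_{2J}\le2$. Consider
\[
X=\frac2h\sum_{t\le J}E_t+2\sum_{t>J}E_t,\qquad Y=2\sum_{t<J}E_t+\frac2{h\eta}E_J+\frac2h\sum_{t>J}E_t.
\]
The matrix $X$ is feasible, and a telescoping sum shows that $\Phi^*(Y)=C$. Both have value $1/h$. By~\eqref{eq:spikes} their $p$-norms are $\bigO1$. So the program is $(p,R,r)$-bounded for constants $R$ and $r$, and an estimate of $\opt$ to within $1/5$ determines $h$.

It remains to choose the oracles. Write $4\Phi=\Phi_0+h\eta\,\Phi_1$, where $\Phi_1(X)=\tau(E_JX)E_J$ and $\Phi_0$ does not depend on $h$. For $|s-t|\le1$, the map $X\mapsto\tau(E_sX)E_t$ is completely positive and sends $I$ to $\sqrt{\mu_s/\mu_t}\,\Pi_t\preceq\sqrt2\,\Pi_t$. Its adjoint has the same form. By~\eqref{eq:criterion}, the maps $\Phi_0/3$ and $\Phi_1$ and their adjoints have encodings.

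Combining these with weights $3/4$ and $1/4$ gives encodings of $\Phi$ and $\Phi^*$ that depend on $h$ only through one single-qubit rotation with top-left entry $h\eta$. The input unitaries for $h=1$ and $h=2$ are then $\bigO\eta$-close in operator norm. By the hybrid argument~\cite{BBBV97}, distinguishing them takes $\Omega(1/\eta)$ queries.
\end{proof}

\begin{thebibliography}{BKL{\etalchar{+}}19}
\providecommand{\etalchar}[1]{$^{#1}$}

\bibitem[AG19]{AG19} J.~van Apeldoorn and A.~Gily\'en. Improvements in quantum SDP-solving with applications. In \emph{ICALP}, 2019. arXiv:1804.05058.

\bibitem[AGGW17]{AGGW17} J.~van Apeldoorn, A.~Gily\'en, S.~Gribling and R.~de Wolf. Quantum SDP-solvers: Better upper and lower bounds. In \emph{FOCS}, 2017. arXiv:1705.01843.

\bibitem[Amb05]{Amb05} A.~Ambainis. Polynomial degree and lower bounds in quantum complexity: Collision and element distinctness with small range. \emph{Theory of Computing}, 1, 2005.

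\bibitem[AS04]{AS04} S.~Aaronson and Y.~Shi. Quantum lower bounds for the collision and the element distinctness problems. \emph{Journal of the ACM}, 51(4), 2004.

\bibitem[BBBV97]{BBBV97} C.~H. Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM Journal on Computing}, 26(5), 1997.

\bibitem[BDGV26]{BDGV26} F.~G.~S.~L. Brand\~ao, A.~M. Dalzell, A.~Gily\'en and F.~Vasconcelos. Solving sparse SDPs in sublinear time: A classical algorithm inspired by the quantum OR lemma. arXiv:2609.40302, 2026.

\bibitem[BJY24]{BJY24} A.~Belovs, S.~Jeffery and D.~Yolcu. Taming quantum time complexity. \emph{Quantum}, 8, 2024.

\bibitem[BKL+19]{BKLLSW19} F.~G.~S.~L. Brand\~ao, A.~Kalev, T.~Li, C.~Y.-Y. Lin, K.~M. Svore and X.~Wu. Quantum SDP solvers: Large speed-ups, optimality, and applications to quantum learning. In \emph{ICALP}, 2019. arXiv:1710.02581.

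\bibitem[BS17]{BS17} F.~G.~S.~L. Brand\~ao and K.~M. Svore. Quantum speed-ups for solving semidefinite programs. In \emph{FOCS}, 2017.

\bibitem[CLLW20]{CLLW20} N.-H. Chia, T.~Li, H.-H. Lin and C.~Wang. Quantum-inspired sublinear algorithm for solving low-rank semidefinite programming. In \emph{MFCS}, 2020.

\bibitem[GSLW19]{GSLW19} A.~Gily\'en, Y.~Su, G.~H. Low and N.~Wiebe. Quantum singular value transformation and beyond: Exponential improvements for quantum matrix arithmetics. In \emph{STOC}, 2019.

\bibitem[HL26]{HL26} Z.~Hu and Y.~Liu. On quantum interactive proofs with a laconic prover. arXiv:2609.39495, 2026.

\bibitem[HMS18]{HMS18} J.~W. Helton, T.~Mai and R.~Speicher. Applications of realizations (aka linearizations) to free probability. \emph{Journal of Functional Analysis}, 274(1), 2018.

\bibitem[KMW06]{KMW06} F.~Kuhn, T.~Moscibroda and R.~Wattenhofer. The price of being near-sighted. In \emph{SODA}, 2006.

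\bibitem[Kut05]{Kut05} S.~Kutin. Quantum lower bound for the collision problem with small range. \emph{Theory of Computing}, 1, 2005.

\bibitem[Liu26]{Liu26} Y.~Liu. Two messages suffice for quantum interactive proof systems. arXiv:2611.31236, 2026.

\bibitem[LW26]{LW26} N.~Liu and M.~M. Wilde. Fermi--Dirac thermal measurements: A framework for quantum hypothesis testing and semidefinite optimization. arXiv:2603.04061, 2026.

\bibitem[MY23]{MY23} T.~Metger and H.~Yuen. stateQIP = statePSPACE. In \emph{FOCS}, 2023. arXiv:2301.07730.

\bibitem[Nem04]{Nem04} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM Journal on Optimization}, 15(1), 2004.

\bibitem[Nes04]{Nes04} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

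\bibitem[Nes07]{Nes07} Y.~Nesterov. Dual extrapolation and its applications to solving variational inequalities and related problems. \emph{Mathematical Programming}, 109, 2007.

\bibitem[PR07]{PR07} M.~Parnas and D.~Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. \emph{Theoretical Computer Science}, 381, 2007.

\bibitem[Rei11]{Rei11} B.~W. Reichardt. Reflections for quantum query algorithms. In \emph{SODA}, 2011.

\bibitem[RSW+19]{RSWPL19} P.~Rebentrost, M.~Schuld, L.~Wossnig, F.~Petruccione and S.~Lloyd. Quantum gradient descent and Newton's method for constrained polynomial optimization. \emph{New Journal of Physics}, 21, 2019.

\end{thebibliography}

\appendix

\section{Approximating the potentials' derivatives by simple functions}\label{apx:approx}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
It is enough to find a simple function within $\xi/2$ of $f_p$ on $[-K,K]$ and then add the constant $\xi/2$.

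\emph{The case $p=\infty$.}
The partial fraction expansion of the hyperbolic tangent can be written as
\begin{equation}\label{eq:tanh}
\tanh x=\sum_{\omega\in\pi(\mathbb Z+1/2)}\frac1{\omega^2}\cdot\frac{x}{1+ix/\omega},\qquad\text{where}\quad\sum_{\omega\in\pi(\mathbb Z+1/2)}\frac1{\omega^2}=1.
\end{equation}
Indeed, the terms for $\omega$ and $-\omega$ add up to $2x/(x^2+\omega^2)$. Keeping the first $J$ such pairs gives a real function with error $\bigO{|x|/J}$. So $J=\bigO{K/\xi}$ pairs suffice for $f_\infty=(1+\tanh)/2$, and the coefficients sum to at most $1/2$.

\emph{The case $2<p<\infty$.}
Once $2^j\ge K$, the $j$th term of $f_p$ in~\eqref{eq:fp} is at most $2^je^{2-2j}$ on $[-K,K]$. We can therefore cut the series after $\bigO{\log(K/\xi)}$ terms, with error at most $\xi/4$. Each remaining term equals
\[
\frac{a_j}2+\frac{a_j}2\tanh\big(2^{-j}(x-j2^j)\big),
\]
where $a_j$ and $j2^j$ are at most $\poly(K/\xi)$. Expand it by~\eqref{eq:tanh} and keep $\poly(K/\xi)$ pairs, so that the total additional error is at most $\xi/4$. The resulting terms have $\mu=j2^j$, $s=2^{-j}/\omega$ and coefficient $a_j2^{-j}/(2\omega^2)$. These coefficients sum to at most $\frac12\sum_ja_j2^{-j}=\frac12$.

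\emph{The case $p=2$.}
We have $f_2(x)=(x+|x|)/2$, and $x$ itself is a term with $s=\mu=0$. For the absolute value we use
\[
|x|=\frac2\pi\int_0^\infty\frac{x^2}{x^2+\omega^2}\,d\omega,\qquad
\frac{x^2}{x^2+\omega^2}=\frac i{2\omega}\Big(\frac x{1+ix/\omega}-\frac x{1-ix/\omega}\Big).
\]
The integrand is non-increasing in $\omega$ and is at most $\min(1,K^2/\omega^2)$. So its Riemann sum with step $\Delta$ at the points $\omega=\Delta,2\Delta,\dots,J\Delta$ has error at most $\Delta+K^2/(J\Delta)$. Take $\Delta=\xi/4$ and $J=\lceil16K^2/\xi^2\rceil$. The size is $\poly(K/\xi)$. The $j$th point contributes coefficients of total modulus $\bigO{1/j}$, so the weight is $\bigO{\log J}=\bigO{\log(K/\xi)}$.
\end{proof}

\end{document}
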